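# Optimal Transport between Busemann Embeddings: Subquadratic Algorithms and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busemann functions provide 1-Lipschitz coordinates on the Wasserstein space. Sliced distances between datasets use these coordinates one at a time. Using them jointly is an optimal transport problem in $\ell_\infty$, for which the known subquadratic methods lose a factor that grows with the dimension. We show that, for $N$ points in dimension $D$, a $(3+\varepsilon)$-approximate coupling can be computed in time $N^{1.94}\,\mathrm{poly}(D)$. Under the Strong Exponential Time Hypothesis, every factor below 3 requires time $N^{2-o(1)}$, so the threshold is exactly 3. The algorithm also covers max-sliced Wasserstein ground costs and $\ell_\infty$ nearest neighbors, and gives an absolute constant factor for all $\ell_p$ norms. It rests on a leave-one-out inequality for tournaments. We also prove that, under the same hypothesis, no truly subquadratic surrogate approximates the Wasserstein over Wasserstein distance within a factor below $\sqrt3$.

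## 1 INTRODUCTION

The Busemann function of a geodesic ray plays, in a metric space, the role of a linear coordinate. Bonet et al. (2026) studied these functions on the Wasserstein space and computed them in closed form for one-dimensional and Gaussian measures. A family of rays thus turns each probability distribution into a vector of coordinates.

One motivation is the comparison of labeled datasets, seen as distributions over distributions. The Optimal Transport Dataset Distance (OTDD) of Alvarez-Melis and Fusi (2020) and the Wasserstein over Wasserstein (WoW) distance (see Bonet et al., 2025) compare every class of one dataset with every class of the other. Sliced surrogates avoid this quadratic cost by solving a separate one-dimensional problem for each coordinate (Nguyen et al., 2025; Bonet et al., 2026; Piening and Beinert, 2026; Akbari et al., 2026). They do not produce a common coupling, and a finite set of slices can all vanish although the embedded datasets differ. This raises the question of how much accuracy must be given up in order to avoid the quadratic cost.

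For a Euclidean ground cost, almost none: every factor $1+\varepsilon$ is achievable in truly subquadratic time (Andoni and Zhang, 2023). The distance defined by Lipschitz coordinates, however, is an $\ell_\infty$ distance. For $N$ points in $\ell_\infty^D$, the near neighbor structure of Indyk (2001) loses a factor $O(\log\log D)$ in polynomial space, and this is optimal for decision trees (Andoni et al., 2008). Transport algorithms built on near neighbor structures inherit such losses, for instance $O(\log p)$ in $\ell_p$ (Andoni et al., 2026). To our knowledge, no constant factor was known in time $N^{2-\delta}\mathrm{poly}(D)$, even for the closest pair between two subsets of $\ell_\infty^D$.

**Contributions.** We determine the best factor achievable in truly subquadratic time for transport between Busemann embeddings: it is 3. We first show that near pairs in $\ell_\infty$ are detected by a low-rank matrix whose coefficients come from a tournament. We then reduce quadratic optimal transport to listing near pairs, losing only a factor $1+\varepsilon$. Finally, we prove a matching conditional lower bound, and a lower bound of $\sqrt3$ for WoW itself. For WoW with the full $\mathrm W_2$ ground cost, we do not obtain a constant-factor algorithm.

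## 2 BUSEMANN EMBEDDINGS

In this section, we recall the dataset distances, define joint transport between Busemann coordinates, and state the main results. Proofs are in Appendix A.

### 2.1 Distances between Datasets

For finitely supported probability measures $\mathbb P,\mathbb Q$ on a pseudo-metric space $(X,\mathsf d)$, let
$$\mathrm W_{\mathsf d}^2(\mathbb P,\mathbb Q)=\min_{\gamma\in\Pi(\mathbb P,\mathbb Q)}\int \mathsf d^2\,\mathrm d\gamma .$$
A coupling is *$\kappa$-approximate* if its cost is at most $\kappa^2\mathrm W_{\mathsf d}^2$. An *estimate within a factor $\kappa$* is a number in $[\mathrm W_{\mathsf d},\kappa\mathrm W_{\mathsf d}]$. An *$n$-point cloud* is a measure $\frac1n\sum_{i=1}^n\delta_{z_i}$.

The Euclidean distance on $\mathbb R^d$ gives the Wasserstein distance $\mathrm W_2$, and $\mathsf d=\mathrm W_2$ gives WoW. For OTDD, each sample $z$ is paired with the distribution $\mu$ of its class, and the squared ground distance is $\|z-z'\|_2^2+\mathrm W_2^2(\mu,\mu')$. We have
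$$\mathrm{WoW}\le \mathrm{OTDD}\le\sqrt2\,\mathrm{WoW}.\tag{1}$$
The first inequality drops the sample term. The second couples the classes optimally, and then couples the samples of matched classes optimally.

### 2.2 Using the Slices Jointly

The Busemann function of a unit-speed ray $\eta$ in $\mathcal P_2(\mathbb R^d)$ is $B^\eta(\mu)=\lim_{t\to\infty}(\mathrm W_2(\eta_t,\mu)-t)$. It is 1-Lipschitz. Consider any 1-Lipschitz functions $f_1,\dots,f_D$ on $(X,\mathsf d)$, for instance Busemann functions, and set
$$\mathsf d_f(a,a')=\max_{\ell\le D}|f_\ell(a)-f_\ell(a')|.$$
Then
$$\frac1D\sum_{\ell=1}^D\mathrm W_2^2(f_{\ell\#}\mathbb P,f_{\ell\#}\mathbb Q)\ \le\ \mathrm W_{\mathsf d_f}^2(\mathbb P,\mathbb Q)\ \le\ \mathrm W_{\mathsf d}^2(\mathbb P,\mathbb Q).\tag{2}$$

The left-hand side is the squared sliced distance. Since $\mathsf d_f$ is the smallest pseudo-metric for which all the $f_\ell$ are 1-Lipschitz, the middle term is the best lower bound that follows from this property alone. The first inequality can lose everything. If the embedded measures are uniform on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$, both slices vanish while $\mathrm W_{\mathsf d_f}=1$.

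Computing $\mathrm W_{\mathsf d_f}$ is a transport problem in $\ell_\infty^D$. Every such problem arises from Busemann functions, because the ray $\eta_t=\delta_{te_\ell}$ satisfies $B^\eta(\delta_z)=-z_\ell$.

**Other Sliced Ground Costs.** Represent an $n$-point cloud by its sorted projections on finitely many directions. Up to normalization, the max-sliced $\mathrm W_2$ distance over these directions (Deshpande et al., 2019) becomes a maximum of Euclidean norms, and the sliced $\mathrm W_p$ distance becomes an $\ell_p$ norm. On the real line, this describes $\mathrm W_p$ exactly for all $1\le p\le\infty$.

### 2.3 The Approximation Threshold

The input consists of two measures, each on at most $N$ points of $\mathbb Z^D$. The absolute values of the coordinates, and a common denominator of the weights, are at most $2^b$. Running times count arithmetic operations, and evaluating a norm costs $\mathrm{poly}(D)$.

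**Theorem 1.** *Fix $\varepsilon>0$, and consider one of the following norms on $\mathbb R^D$:*

1. *the $\ell_\infty$ norm, with $\kappa=3$;*
2. *$\|z\|=\max_\ell\|z^{(\ell)}\|_2$ for a partition of the coordinates into blocks $z^{(\ell)}$, with $\kappa=3$;*
3. *the $\ell_p$ norm, $1\le p<\infty$, with $\kappa=3\cdot200^{1/p}$.*

*A randomized algorithm computes a $(1+\varepsilon)\kappa$-approximate coupling, with probability at least $2/3$, in time $N^{1.94}\,\mathrm{poly}(D,b)$. The polynomial depends on $\varepsilon$ but not on $p$.*

In particular, if $\mathsf d\le C\,\mathsf d_f$ on the data, the coupling computed from the coordinates $f$ is $3C(1+\varepsilon)$-approximate for $\mathsf d$ itself.

**Theorem 2.** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, and let $\delta,\varepsilon>0$.*

1. *No algorithm running in time $N^{2-\delta}\mathrm{poly}(D,b)$ estimates $\mathrm W_{\ell_\infty}$ within a factor $3-\varepsilon$, even for uniform measures and $D=O(\log N)$.*
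2. *No algorithm running in time $N^{2-\delta}\mathrm{poly}(n,d,b)$ estimates WoW within a factor $\sqrt3-\varepsilon$, for uniform measures on $N$ clouds of $n$ points in $\mathbb R^d$.*

The constant 3 is therefore optimal in the first two cases of Theorem 1. By (1), the second statement also holds for OTDD, with $\sqrt{3/2}$ in place of $\sqrt3$.

## 3 NEAR PAIRS FROM TOURNAMENTS

Let $A$ and $B$ be families of at most $N$ points in $\ell_\infty^L$, and let $0<\varepsilon\le1$. A pair $(x,y)\in A\times B$ is *near* if $\|x-y\|_\infty\le1$. Two points of $A$ are *separated* if their distance is at least $2+\varepsilon$. Let $\Delta\ge2$ be an upper bound on the diameter of $A$.

### 3.1 Tournaments

A point $y$ cannot be near two separated points. One of the two can be ruled out by a test from a small fixed family.

**Lemma 1.** *There is an explicit family $\mathcal T$ of $O(\varepsilon^{-1}L\log\Delta)$ maps $\tau:\mathbb R^L\to\{0,1\}$ with the following property. For all separated $x,x'\in A$, some $\tau\in\mathcal T$ is constant on each of the closed unit balls around $x$ and $x'$, and $\tau(x)\ne\tau(x')$.*

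Let $\tau_{xx'}=\tau_{x'x}$ be the first such test in a fixed order. We say that *$x'$ beats $x$ at $y$* if $\tau_{xx'}(y)=\tau_{xx'}(x')$. Exactly one of the two points beats the other, so each $y$ defines a tournament on any pairwise separated set. A point near $y$ is never beaten. The underlying structure, a family of disjoint Boolean subcubes, is related to the clique versus independent set problem of Yannakakis (1991).

The matrix $T$ of a tournament has $T_{ij}=1$ if $j$ beats $i$, and $T_{ij}=0$ otherwise. For a tournament on $s$ vertices, define the weights
$$w(T)=\big(T+(\sqrt s+\tfrac12)I\big)^{-1}\mathbf 1.\tag{3}$$
They may be negative. The next result says that the total weight of the vertices beating a typical new vertex is close to 1. For an unbeaten vertex, this total is exactly 0.

**Proposition 1.** *The weights (3) are well defined. Let $T$ be any tournament on $s+1$ vertices, and let $w^i$ be the weights of the tournament obtained by deleting vertex $i$. Then*
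$$\sum_{i=1}^{s+1}\Big(1-\sum_{j\ne i}T_{ij}w^i_j\Big)^2\le6\sqrt s .$$

The proof uses the identity $T+T^\top=\mathbf 1\mathbf 1^\top-I$, familiar from rank bounds for tournaments (de Caen, 1991), and a leave-one-out formula of the kind used in linear regression (Allen, 1974).

### 3.2 Listing Near Pairs

Draw landmarks $a_1,\dots,a_s$ from $A$, let $w^y$ be the weights of their tournament at $y$, and consider
$$K(x,y)=1-\sum_{j=1}^s w^y_j\,\mathbb 1\{a_j\text{ beats }x\text{ at }y\}.\tag{4}$$
When the points involved are separated, this matrix equals 1 on near pairs, has mean square $O(s^{-1/2})$, and has rank at most $1+s|\mathcal T|$. Hence the noise can be made polynomially small while the rank stays linear in the dimension.

We locate the large entries of $K$ by summing groups with random signs and using fast matrix multiplication, following Valiant (2015) and Karppa et al. (2018). Points of $A$ that fail to be separated from many others are handled by sampling, which is where the factor 3 enters.

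**Proposition 2.** *Let $Z$ be the number of pairs in $A\times B$ at distance less than $3+\varepsilon$. In expected time $N^{1.93+o(1)}\mathrm{poly}(L,\log\Delta,1/\varepsilon)$, one can compute:*

- *a set $B_0\subset B$ with $\mathbb E|B_0|\le N^{-1/4}Z$ and, for each $y\in B_0$, a point of $A$ at distance less than $3+\varepsilon$ from $y$;*
- *a list of near pairs which, with probability at least $1-1/N$, contains every near pair $(x,y)$ with $y\notin B_0$.*

**Corollary 1.** *Given two sets $A,B$ of at most $N$ points in $\ell_\infty^D$ with $b$-bit integer coordinates, one can find a $(3+\varepsilon)$-approximate nearest neighbor in $A$ for all points of $B$, with probability at least $2/3$, in total time $N^{1.94}\mathrm{poly}(D,b,1/\varepsilon)$.*

The queries are processed together and algebraically, so the decision tree lower bound of Andoni et al. (2008) does not apply.

## 4 FROM NEAR PAIRS TO TRANSPORT

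We use near pairs to find violated constraints of the dual transport problem. In the *listing problem with gap $\kappa$ and bound $Z$*, we are given families $A,B$ of at most $N$ points with integer labels, and a radius $r>0$. We are promised that at most $Z$ pairs of $A\times B$ have equal labels and distance less than $\kappa r$. We must list the pairs with equal labels and distance at most $r$.

**Proposition 3.** *Let $\kappa\ge1$, and consider a norm with $\|z\|_\infty\le\|z\|\le\|z\|_1$. With probability at least $0.9$, a $(1+\varepsilon)\kappa$-approximate coupling can be computed by solving at most $R$ listing problems with gap $\kappa$ and bound $N^{1.07}R$, in additional expected time $N^{1.93+o(1)}R$. Here $R=\mathrm{poly}(D,b,1/\varepsilon,\log N)$.*

Beretta et al. (2025) reduced high-dimensional Earth Mover's Distance to closest pair by a different method. Our argument handles squared costs. It starts from a crude sparse network, so that no dual constraint is violated by more than a polynomial factor. A random sample of constraints, as in Clarkson (1995), makes violations rare. All strongly violated constraints are then added permanently. Each pair of an optimal coupling can be strongly violated only once, which bounds the number of rounds.

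To apply Proposition 2, we map the norms of Theorem 1 into $\ell_\infty$. The third case below uses the max-stability of exponential variables, as in Andoni (2017).

**Lemma 2.** *For the three norms of Theorem 1, let $\kappa'$ be respectively $3+\varepsilon$, $3+2\varepsilon$ and $(3+\varepsilon)200^{1/p}$. There is an explicit random linear map $F:\mathbb R^D\to\mathbb R^L$, with $L$ polynomial in $D$ and $\log N$ for fixed $\varepsilon$, such that*
$$\|z\|\le1\ \Rightarrow\ \Pr(\|Fz\|_\infty\le1)\ge\tfrac12N^{-0.005},\qquad \|z\|\ge\kappa'\ \Rightarrow\ \Pr(\|Fz\|_\infty<3+\varepsilon)\le\tfrac1N .$$

## 5 LOWER BOUNDS

In the Orthogonal Vectors problem, we are given two sets of $N$ Boolean vectors and ask whether some pair, one from each set, has disjoint supports. SETH implies that for each $\delta>0$ there is a $C$ such that this problem cannot be solved in time $O(N^{2-\delta})$ in dimension $C\log N$ (Williams, 2005).

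For a squared cost, shifting mass along a finely divided path is almost free. Andoni et al. (2018) used this fact to embed finite metrics in the Wasserstein space. We use it twice. The first use makes a single close pair determine a transport cost. Write $\mathrm{dist}(A,B)$ for the smallest distance between a point of $A$ and a point of $B$.

**Lemma 3.** *Let $A,B$ be families of $N$ points in $\ell_\infty^L$, or of $N$ clouds of $n$ points in $(\mathcal P_2(\mathbb R^d),\mathrm W_2)$, each family having diameter at most $\Delta$. Let $h>0$ and $k\in\mathbb N^*$. With one more ambient dimension, one can construct uniform measures $\mathbb P,\mathbb Q$ on $M=2N(2k+1)+1$ objects of the same kind, in polynomial time per object, such that*
$$\min\{\mathrm{dist}(A,B),h\}^2\ \le\ M\,\mathrm W_{\mathsf d}^2(\mathbb P,\mathbb Q)\ \le\ \mathrm{dist}(A,B)^2+\frac{2(h^2+\Delta^2)}k .$$

The second use realizes graph distances inside the clouds. We combine it with the polynomial encoding of Aaronson and Wigderson (2009), following the approach to hardness of approximation of Abboud et al. (2017) and Rubinstein (2018).

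**Lemma 4.** *Fix $C$ and an integer $k\ge3$. From an Orthogonal Vectors instance in dimension $C\log N$, one can construct in time $N^{1+o(1)}$ a number $r>0$ and $N^{o(1)}$ pairs $(A,B)$ of families of $N$ clouds, with $n,d=N^{o(1)}$, such that:*

- *every family has diameter at most $3r$;*
- *if there is an orthogonal pair, then $\mathrm{dist}(A,B)^2\le(1+2/k)r^2$ for some $(A,B)$;*
- *otherwise, $\mathrm{dist}(A,B)^2\ge3(1-2/k)r^2$ for every $(A,B)$.*

## 6 CONCLUSION

We showed that Busemann coordinates can be transported jointly in truly subquadratic time within any factor above 3, and that under SETH no factor below 3 is possible. We also showed that WoW and OTDD, unlike Euclidean transport, have no truly subquadratic approximation scheme under this hypothesis. The algorithm relies on fast matrix multiplication and is of theoretical interest; we did not optimize its exponent. Whether WoW with the full $\mathrm W_2$ ground cost admits some constant factor in truly subquadratic time remains open.

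## References

S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.

A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.

E. Akbari, A. Moradipari, K. Han, H. Pirsiavash, Y. Bai, R. Diaz Martin and S. Kolouri. Vertical sliced Wasserstein distances for meta-measures. arXiv:2610.20743, 2026.

D. M. Allen. The relationship between variable selection and data augmentation and a method for prediction. *Technometrics*, 1974.

D. Alvarez-Melis and N. Fusi. Geometric dataset distances via optimal transport. *NeurIPS*, 2020.

A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.

A. Andoni, D. Croitoru and M. Pătraşcu. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.

A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.

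A. Andoni, M. Paez, K. Singal and T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

A. Andoni and H. Zhang. Sub-quadratic (1+ε)-approximate Euclidean spanners, with applications. *FOCS*, 2023.

L. Beretta, V. Cohen-Addad, R. Jayaram and E. Waingarten. Approximating high-dimensional earth mover's distance as fast as closest pair. *FOCS*, 2025.

A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

C. Bonet, E. Cazelles, L. Drumetz and N. Courty. Busemann functions in the Wasserstein space: existence, closed-forms, and applications to slicing. *AISTATS*, 2026. arXiv:2510.04579.

C. Bonet, C. Vauthier and A. Korba. Flowing datasets with Wasserstein over Wasserstein gradient flows. *ICML*, 2025.

D. de Caen. The ranks of tournament matrices. *Amer. Math. Monthly*, 1991.

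T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *J. Comput. Syst. Sci.*, 2001.

M. Karppa, P. Kaski and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Trans. Algorithms*, 2018.

F. Le Gall. Faster algorithms for rectangular matrix multiplication. *FOCS*, 2012.

K. Nguyen, H. Nguyen, T. Pham and N. Ho. Lightspeed geometric dataset distance via sliced optimal transport. *ICML*, 2025.

M. Piening and R. Beinert. Slicing Wasserstein over Wasserstein via functional optimal transport. *ICLR*, 2026.

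A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## A PROOFS

We use three published algorithms.

- An $M\times M^{0.3}$ matrix can be multiplied by an $M^{0.3}\times M$ matrix in $M^{2+o(1)}$ operations (Le Gall, 2012).
- A minimum-cost flow on $m$ arcs, with integer data bounded by $U$, can be computed exactly in time $m^{1+o(1)}\mathrm{polylog}\,U$, with high probability (Chen et al., 2022).
- The same bound holds for single-source shortest paths with possibly negative integer costs and no negative cycle (Bernstein et al., 2022).

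We assume that $N$ is larger than an absolute constant, since smaller instances can be solved directly.

### A.1 Proofs of Section 3

**Proof of Lemma 1.** Let $m=\lceil6/\varepsilon\rceil$. For integers $1\le\ell\le L$, $0\le k<m$ and $j\ge1$ with $2^j<2\Delta$, take the test
$$\tau(z)=\big\lfloor 2^{-j}z_\ell-k/m\big\rfloor \bmod 2 .$$
Let $x,x'$ be separated. After exchanging them if needed, some coordinate satisfies $t=x'_\ell-x_\ell\ge2+\varepsilon$. Choose $j$ with $t\le2^j<2t$. The open interval $(x_\ell+1,x'_\ell-1)$ has length
$$t-2\ge\varepsilon t/3>2^j/m,$$
so it contains a number $\theta=2^j(i+k/m)$ with $i\in\mathbb Z$ and $0\le k<m$. Since $t\le2^j$,
$$[x_\ell-1,x_\ell+1]\subset[\theta-2^j,\theta),\qquad [x'_\ell-1,x'_\ell+1]\subset[\theta,\theta+2^j).$$
The floor equals $i-1$ on the first interval and $i$ on the second. ∎

**Proof of Proposition 1.** Put $\lambda=\sqrt s+\frac12$. Every tournament matrix, of any size, satisfies $T+T^\top=\mathbf 1\mathbf 1^\top-I$. Hence $G=T+\lambda I$ satisfies
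$$z^\top Gz=\tfrac12(\mathbf 1^\top z)^2+\sqrt s\,\|z\|_2^2\quad\text{for all }z.\tag{5}$$
In particular $G$ is invertible, and (3) is well defined.

Now let $T$ have $s+1$ vertices, and write $\rho_i=1-\sum_{j\ne i}T_{ij}w^i_j$. Extend $w^i$ by a zero in position $i$. By (3), $Gw^i=\mathbf 1-\rho_ie_i$. Applying $G^{-1}$ and reading coordinate $i$ gives
$$\rho_i\,(G^{-1})_{ii}=z_i,\qquad\text{where } z=G^{-1}\mathbf 1.\tag{6}$$

To bound $z$, set $\sigma=\mathbf 1^\top z=z^\top Gz$. By (5),
$$\sqrt s\,\|z\|_2^2=\sigma-\sigma^2/2\le1/2 .$$

To bound the diagonal of $G^{-1}$, set $v=G^{-1}e_i$. Row $i$ of $G$ has squared norm at most $s+\lambda^2\le13s/4$, and $(Gv)_i=1$. By Cauchy–Schwarz, $\|v\|_2^2\ge4/(13s)$. Using (5) again,
$$(G^{-1})_{ii}=v^\top Gv\ge\frac4{13\sqrt s}.$$
Inserting both bounds in (6) gives $\sum_i\rho_i^2\le\frac{169s}{16}\cdot\frac1{2\sqrt s}\le6\sqrt s$. ∎

**Proof of Proposition 2.**

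*Step 1: removing dense regions.* Put each point of $A$ in a set $H$ independently with probability $N^{-1/4}$. Let $A_1$ consist of the points of $A$ separated from every point of $H$. Let $B_0$ consist of the points of $B$ at distance less than $3+\varepsilon$ from some point of $H$. These sets, and the required witnesses, are found in expected time $O(LN^{1.75})$. A union bound gives $\mathbb E|B_0|\le N^{-1/4}Z$.

If $(x,y)$ is near and $x\notin A_1$, then $y\in B_0$ by the triangle inequality. It therefore suffices to list the near pairs in $A_1\times B$. If $|A_1|\le N^{0.93}$, we check all these pairs. Assume from now on that $|A_1|>N^{0.93}$.

A point which fails to be separated from more than $N^{0.3}$ points of $A$, itself included, belongs to $A_1$ with probability at most $\exp(-N^{0.05})$. Call $H$ *good* if $A_1$ contains no such point. Then $H$ is good except with probability $N\exp(-N^{0.05})$. We fix $H$ and perform independent trials, each consisting of the next two steps.

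*Step 2: the matrix $K$.* Draw $s=\lceil N^{0.28}\rceil$ independent uniform landmarks $a_1,\dots,a_s\in A_1$. Call $x\in A_1$ *active* if $x,a_1,\dots,a_s$ are pairwise separated. If $H$ is good, any fixed $x\in A_1$ is inactive with probability at most
$$\binom{s+1}2N^{0.3-0.93}\le\frac12 .$$

If the landmarks are not pairwise separated, set $K=0$ and end the trial. Otherwise define $K(x,y)$ by (4) for active $x$, and set it to zero for inactive $x$. This matrix has three properties.

First, $K(x,y)=1$ whenever $x$ is active and $(x,y)$ is near, because no landmark beats $x$ at $y$.

Second, $K(x,y)=\langle\Phi(x),\Psi(y)\rangle$ in dimension $1+s|\mathcal T|$. Here $\Phi(x)=0$ for inactive $x$, and otherwise
$$\Phi(x)=\Big(1,\ \big(\mathbb 1\{\tau_{xa_j}=\tau\}\big)_{j,\tau}\Big),\qquad \Psi(y)=\Big(1,\ \big(-w^y_j\,\mathbb 1\{\tau(y)=\tau(a_j)\}\big)_{j,\tau}\Big).$$
Each $y$ requires solving one $s\times s$ linear system. All the vectors are thus computed in time $Ns^3\,\mathrm{poly}(|\mathcal T|)$, and $Ns^3=O(N^{1.84})$.

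Third, $K$ is small on average. Fix $y$, and draw $x$ uniformly from $A_1$, independently of the landmarks. Conditionally on being pairwise separated, the points $x,a_1,\dots,a_s$ are exchangeable. In their tournament at $y$, the number $K(x,y)$ is the residual $\rho_i$ of the vertex $x$. Proposition 1 gives $\mathbb E\,K(x,y)^2\le6\sqrt s/(s+1)$, and therefore
$$\mathbb E\sum_{x\in A_1,\ y\in B}K(x,y)^2\le6N^2s^{-1/2}\le6N^{1.86}.\tag{7}$$

*Step 3: locating the large entries.* Let $g=\lceil N^{0.035}\rceil$. Split each of $A_1$ and $B$ into at most $M=\lceil N/g\rceil$ groups of size at most $g$. Draw independent uniform signs $\xi_x,\zeta_y$. For each pair of groups $I,J$, compute
$$Y_{IJ}=\Big\langle\sum_{x\in I}\xi_x\Phi(x),\ \sum_{y\in J}\zeta_y\Psi(y)\Big\rangle=\sum_{x\in I,\,y\in J}\xi_x\zeta_yK(x,y).$$
Since $s\le M^{0.3}$, all these numbers are obtained from $|\mathcal T|+1$ rectangular products, each costing $M^{2+o(1)}=N^{1.93+o(1)}$. Whenever $|Y_{IJ}|\ge1$, check all pairs of $I\times J$ and report the near ones.

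The variables $\xi_x\zeta_y$ are orthonormal. By Markov's inequality and (7), the expected number of pairs of groups that are checked is at most $\mathbb E\sum_{I,J}Y_{IJ}^2\le6N^{1.86}$. Checking them takes expected time $O(Lg^2N^{1.86})=O(LN^{1.93})$. This bound holds whether or not $H$ is good.

Suppose that $(x,y)\in I\times J$ is near and $x$ is active. Fix all signs except $\xi_x$ and $\zeta_y$. The average of $\xi_x\zeta_yY_{IJ}$ over the four remaining choices is $K(x,y)=1$. At least one choice therefore gives $|Y_{IJ}|\ge1$.

Thus, if $H$ is good, each near pair of $A_1\times B$ is reported with probability at least $1/8$ in each trial. After $O(\log N)$ trials, the total failure probability is at most $1/N$. ∎

*Remark on precision.* The identity $K=1$ on active near pairs holds for arbitrary weights. Approximating the weights within $1/N$ changes each entry of $K$ by at most $s/N$, and so changes (7) by at most a constant factor. By (5), the linear systems have polynomially bounded condition numbers. Weights with $O(\log N)$ bits therefore suffice.

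**Proof of Corollary 1.** Equal points are found by sorting, and all other distances lie in $[1,2^{b+1}]$. For each $r=(1+\varepsilon)^j\in[1,2^{b+2}]$, apply Proposition 2 to the points divided by $r$, repeating it enough times to reduce the total failure probability to $0.1$. Keep the best candidate for each $y$.

If the nearest distance of $y$ lies in $(r/(1+\varepsilon),r]$, the run with radius $r$ finds either a nearest neighbor or a point within $(3+\varepsilon)r$. Rescale $\varepsilon$, and stop the algorithm at ten times the bound on its expected running time. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 3.** Let $A,B$ be the supports, with weights $\alpha_x,\beta_y$, and assume $\varepsilon\le1/2$. Multiply all points by $\lceil1/\varepsilon\rceil$ and increase $b$ accordingly. The integer costs $c(x,y)=\lfloor\|x-y\|^2\rfloor$ then satisfy
$$(1-\varepsilon)\|x-y\|^2\le c(x,y)\le\|x-y\|^2.\tag{8}$$

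*Step 1: a crude network.* We use shifted grids, as in Chan (1998). For $0\le j\le b+1$ and $0\le i\le D$, partition $\mathbb R^D$ into half-open cubes of side $(D+1)2^j$ with corners in $i2^j\mathbf 1+(D+1)2^j\mathbb Z^D$. Each cube containing an input point is a *hub*, with price $(D(D+1)2^j)^2$. Each single input location is also a hub, with price zero. Two points in a hub have squared distance at most its price.

Conversely, let $x\ne y$, and choose $j$ with $2^{j-1}<\|x-y\|_\infty\le2^j$. In each coordinate, the half-open interval between $x$ and $y$ contains at most one multiple of $2^j$. Each coordinate therefore separates them in at most one of the $D+1$ partitions, and some partition keeps them together. So every pair shares a hub of price at most $\Lambda\|x-y\|^2$, where $\Lambda=4D^2(D+1)^2$.

For $E\subset A\times B$, form an uncapacitated network with supplies $\alpha$, demands $\beta$, and the following arcs:

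- from each $x\in A$ to each hub containing it, with cost zero;
- from each hub to each $y\in B$ that it contains, with cost equal to the price of the hub;
- from $x$ to $y$ for each $(x,y)\in E$, with cost $c(x,y)$.

There are $|E|+O(NDb)$ arcs. Let $V(E)$ be the minimum cost of a flow. Pairing incoming and outgoing mass greedily at each hub turns an optimal flow into a sparse coupling of $c$-cost at most $V(E)$.

Add to the residual network a source joined to every node by an arc of cost zero. The shortest-path distances from this source are optimal dual potentials. They give integers $u_x,v_y$, bounded in absolute value by a fixed $U$ with $\log U=O(b+\log(ND))$, such that
$$V(E)=\sum_x\alpha_xu_x+\sum_y\beta_yv_y,\tag{9}$$
$$u_x+v_y\le c(x,y)\ \text{ on }E,\qquad u_x+v_y\le\Lambda\|x-y\|^2\ \text{ on }A\times B.\tag{10}$$
The flow and the potentials are computed by the algorithms quoted above.

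*Step 2: violations are rare.* Put each pair in a set $E_0$ independently with probability $N^{-0.07}$, and let
$$Z=N^{0.07}\big(2N\ln(2U+1)+5\big).$$
Call a pair *violated* by $(u,v)$ if $u_x+v_y>c(x,y)$. If a fixed $(u,v)$ violates more than $Z$ pairs, then $E_0$ misses all of them with probability at most $\exp(-ZN^{-0.07})$. There are at most $(2U+1)^{2N}$ integer vectors $(u,v)$ bounded by $U$. Except with probability $e^{-5}$, every such vector that violates no pair of $E_0$ therefore violates at most $Z$ pairs in total. We assume this event from now on.

*Step 3: listing strong violations.* Let $(u,v)$ be the potentials for some $E\supset E_0$. Call a pair *strongly violated* if
$$u_x+v_y>(1+2\varepsilon)\kappa^2\|x-y\|^2 .$$
Let $k_*=\lceil2/\varepsilon\rceil+2$, and let $J$ be the least integer with $2^J>2U$. For $0\le j\le J$ and $1\le k\le k_*$, solve the listing problem with
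$$\mathrm{label}(x)=\lfloor u_x/2^j\rfloor,\qquad\mathrm{label}(y)=k-\lfloor v_y/2^j\rfloor,\qquad r^2=k2^j/\kappa^2 .$$
Equal labels imply $k2^j\le u_x+v_y<(k+2)2^j$. A pair with equal labels and distance less than $\kappa r$ is thus violated. By Step 2, the promise holds with bound $Z$.

We check that every strongly violated pair is listed. For such a pair, $u_x+v_y\ge1$. Put $k_j=\lfloor u_x/2^j\rfloor+\lfloor v_y/2^j\rfloor$, and take the least $j$ with $k_j\le k_*$. It exists because $k_J\le0$. If $j=0$, then $k_j=u_x+v_y$. If $j>0$, then $k_*<k_{j-1}\le2k_j+2$, so $k_j>1/\varepsilon$. In both cases,
$$1\le k_j\le k_*\qquad\text{and}\qquad u_x+v_y\le(1+2\varepsilon)k_j2^j.$$
In the problem indexed by $(j,k_j)$, the pair therefore has equal labels and distance less than $r$.

*Step 4: few rounds suffice.* Start from $E_0$ and perform $T=\lceil\Lambda/\varepsilon\rceil$ rounds. In each round, compute an optimal flow and its potentials, and add to $E$ all pairs listed in Step 3. Let $V_t$ be the value of the flow in round $t$, and let $S_t$ be the set of strongly violated pairs. By (8) and (10), a pair in $E$ is never strongly violated. Hence the sets $S_t$ are disjoint.

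Let $\gamma^*$ be an optimal coupling for the squared norm, with cost $\mathrm W^2$. By (9) and (10),
$$V_t=\sum_{x,y}\gamma^*_{xy}(u^t_x+v^t_y)\le(1+2\varepsilon)\kappa^2\mathrm W^2+\Lambda\sum_{(x,y)\in S_t}\gamma^*_{xy}\|x-y\|^2 .$$
Averaging over $t$ and using disjointness gives
$$\min_tV_t\le\big((1+2\varepsilon)\kappa^2+\Lambda/T\big)\mathrm W^2\le(1+3\varepsilon)\kappa^2\mathrm W^2 .$$
By (8), the corresponding coupling has cost at most $\frac{1+3\varepsilon}{1-\varepsilon}\kappa^2\mathrm W^2$.

There are $T(J+1)k_*$ listing problems. Each adds at most $Z$ pairs, if we keep only those at distance less than $r$, which is all that Step 3 needs. Since $\mathbb E|E_0|\le N^{1.93}$, the running time is as stated. Rescaling $\varepsilon$ ends the proof. ∎

**Proof of Lemma 2.** For $\ell_\infty$, take the identity.

For the block norm, pad the blocks with zeros to a common length. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, let $\lambda=\sqrt{2\ln(2Dk)}$, and set
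$$Fz=\big(\langle g_i,z^{(\ell)}\rangle/\lambda\big)_{i,\ell}.$$
If $\|z\|\le1$, then $\Pr(\|Fz\|_\infty>1)\le Dk\,e^{-\lambda^2/2}=1/2$.

Put $\theta=(3+\varepsilon)/(3+2\varepsilon)$. Since $\theta^2<\theta$, there is a $c_\theta>0$ such that a standard Gaussian variable $g$ satisfies $\Pr(|g|\ge\theta t)\ge c_\theta e^{-\theta t^2/2}$ for all $t\ge0$. If some block of $z$ has norm at least $3+2\varepsilon$, then by independence
$$\Pr(\|Fz\|_\infty<3+\varepsilon)\le\exp\big(-c_\theta k(2Dk)^{-\theta}\big).$$
This is at most $1/N$ for $k=\lceil(2D\ln N/c_\theta)^{1/(1-\theta)}\rceil$.

For $\ell_p$, let $E_1,\dots,E_D$ be independent standard exponential variables. Let $t=0.005\ln N$ and $(Fz)_i=(t/E_i)^{1/p}z_i$. For every $\lambda>0$,
$$\Pr(\|Fz\|_\infty\le\lambda)=\exp\big(-t\|z\|_p^p/\lambda^p\big),$$
which gives both claims. ∎

**Proof of Theorem 1.** We solve the listing problems of Proposition 3 with the gap $\kappa'$ of Lemma 2. Draw $F$, and map each labeled point $z$ to
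$$\big(Fz/r,\ 4\,\mathrm{label}(z)\big)\in\ell_\infty^{L+1}.$$
Points with different labels are sent to points at distance at least $4\ge3+\varepsilon$. By the promise and Lemma 2, the expected number of image pairs at distance less than $3+\varepsilon$ is at most $Z+N$.

Apply Proposition 2 to the images, and also check every pair of $A\times B_0$. Keep the pairs that satisfy the original requirements. The expected number of additional checks is at most $N^{0.75}(Z+N)$, which is $N^{1.82}$ up to polynomial factors in $D,b,\log N$. The diameter bound $\Delta$ of the images is random, but every fixed moment of $\log\Delta$ is polynomial in $D,b,\log N$. The expected time is therefore $N^{1.93+o(1)}\mathrm{poly}(D,b)$.

Each required pair is found with probability at least $\frac14N^{-0.005}$. Repeat the procedure $O(N^{0.005}\log(NR))$ times, with fresh randomness. Then all the listing problems are solved correctly with probability at least $0.95$.

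On the event of Step 2 in the proof of Proposition 3, the total expected time is $N^{1.935+o(1)}\mathrm{poly}(D,b)$. Stop the algorithm at twenty times this bound. With probability at least $2/3$, it returns a $(1+\varepsilon)\kappa'$-approximate coupling. Rescaling $\varepsilon$ gives the theorem. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 3.** Write $(x,t)$ for the object $x$ with a new coordinate $t$. For a cloud, this coordinate is appended to each of its points. In both spaces,
$$\mathsf d\big((x,t),(x',t')\big)\ge\max\{\mathsf d(x,x'),|t-t'|\},$$
with equality if $x=x'$ or $t=t'$.

Fix $x_0\in A$ and $y_0\in B$. For each $x\in A$, form a chain of $2k+1$ objects. It goes in $k$ equal vertical steps from $(x,0)$ to $(x,h)$, and then in $k$ equal steps along a geodesic to $(x_0,h)$. For clouds, we interpolate an optimal matching, which again gives $n$-point clouds. Similarly, join each $(y,0)$, for $y\in B$, through $(y,-h)$ to $(y_0,-h)$.

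Let $S$ be the list of all objects in all chains, with repetitions. Let $\mathbb P$ be uniform on $S$ and one more copy of $(x_0,h)$. Let $\mathbb Q$ be uniform on $S$ and one more copy of $(y_0,-h)$.

For the upper bound, take a closest pair $(x,y)$. Consider the path from $(x_0,h)$ along the chain of $x$ to $(x,0)$, across to $(y,0)$, and along the chain of $y$ to $(y_0,-h)$. Shift the objects by one position along this path, and leave the others fixed. Each of the two chains contributes at most $(h^2+\Delta^2)/k$ to the sum of squared distances, and the crossing contributes $\mathrm{dist}(A,B)^2$.

For the lower bound, some optimal coupling is a permutation. Since $\mathbb P$ has one more object on the side of $A$ than $\mathbb Q$, some object on that side is matched to an object on the side of $B$. If both lie on vertical parts of their chains, their distance is at least $\mathrm{dist}(A,B)$. Otherwise their last coordinates differ by at least $h$. ∎

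**Proof of Lemma 4.** Let $m=\lceil\sqrt{C\log N}\rceil$, and choose a prime $q\in[km,2km]$. Pad each Boolean vector $a$ with zeros and arrange it as an $m\times m$ array. Interpolate each row, at the points $1,\dots,m$, by a polynomial of degree less than $m$ over $\mathbb F_q$. This defines a map $t\mapsto a(t)\in\mathbb F_q^m$.

For Boolean vectors $a,a'$, the polynomial $P_{aa'}(t)=\langle a(t),a'(t)\rangle$ has degree at most $2m-2$. Since $q>m$, the vectors have disjoint supports if and only if $P_{aa'}$ vanishes at $1,\dots,m$. We build one pair $(A,B)$ for each of the $q^{m-1}=N^{o(1)}$ polynomials $P$ of degree at most $2m-2$ that vanish at these points.

*The graph.* The vertices are the triples $(t,i,z)\in\mathbb F_q\times\{0,1\}\times\mathbb F_q^m$. Join $(t,0,z)$ to $(t,1,z')$ when $\langle z,z'\rangle=P(t)$. This graph is bipartite, has $d=2q^{m+1}$ vertices, and has no edge between different values of $t$.

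*The clouds.* For each vertex $v$, define a subset of $\mathbb R^d$ by
$$S_v=\{3e_v\}\cup\Big\{3e_v+\tfrac jk(e_u-e_v):\ u\text{ adjacent to }v,\ 1\le j\le k\Big\}.$$
For $u\ne v$, looking at coordinates $u$ and $v$ shows that the squared distance between $S_u$ and $S_v$ is at least 2 if the vertices are adjacent, and at least 8 otherwise.

The cloud $\mu_a$ of a vector $a$ from the first set consists of all points of $\bigcup_vS_v$, together with $q$ additional points $3e_{(t,0,a(t))}$, one for each $t\in\mathbb F_q$. The cloud $\nu_{a'}$ of a vector from the second set is defined in the same way, with additional points $3e_{(t,1,a'(t))}$. Let $A=(\mu_a)$ and $B=(\nu_{a'})$.

Add copies of one fixed point of $\bigcup_vS_v$ to all clouds, so that their common size $n=N^{o(1)}$ does not depend on $P$. Set $r^2=2q/n$. Moving only the $q$ additional points shows that each family has squared diameter at most $18q/n=9r^2$.

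*An orthogonal pair.* Suppose that $a,a'$ have disjoint supports, and take $P=P_{aa'}$. For every $t$, the vertices $u=(t,0,a(t))$ and $v=(t,1,a'(t))$ are adjacent. Shift points from $3e_u$ to $2e_u+e_v$ in $k$ steps, across to $e_u+2e_v$, and on to $3e_v$ in $k$ steps. The squared lengths of these moves sum to $2+4/k$. The paths for different $t$ are disjoint, so
$$\mathrm W_2^2(\mu_a,\nu_{a'})\le\frac{q(2+4/k)}n=(1+2/k)r^2 .$$

*No orthogonal pair.* Now $P_{aa'}\ne P$ for all $a,a'$ and $P$. The two polynomials thus differ at no fewer than $q-2m\ge q(1-2/k)$ values of $t$.

Define $f$ on $S_v$ as the minimum of 3 and the graph distance from $v$ to $\{(t,1,a'(t)):t\in\mathbb F_q\}$. The distance bounds between the sets $S_v$ give
$$2|f(z)-f(z')|\le\|z-z'\|_2^2\qquad\text{for all }z,z'\in\textstyle\bigcup_vS_v .$$
The function $f$ vanishes at the additional points of $\nu_{a'}$. If $P_{aa'}(t)\ne P(t)$, it equals 3 at $3e_{(t,0,a(t))}$, because non-adjacent vertices on opposite sides of a bipartite graph are at distance at least 3. Therefore
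$$\mathrm W_2^2(\mu_a,\nu_{a'})\ge2\int f\,\mathrm d(\mu_a-\nu_{a'})\ge\frac{6q(1-2/k)}n=3(1-2/k)r^2 .\qquad∎$$

**Proof of Theorem 2.** Consider an Orthogonal Vectors instance in dimension $C\log N$.

For the first statement, use the encoding of Indyk (2001). Send each vector $a$ of the first set to $2a$, and each vector $a'$ of the second set to $\mathbf 1-2a'$. Their $\ell_\infty$ distance is 1 if the supports are disjoint, and 3 otherwise. Apply Lemma 3 with $h=3$ and $\Delta=2$. Then $M\,\mathrm W_{\ell_\infty}^2\le1+26/k$ if there is an orthogonal pair, and $M\,\mathrm W_{\ell_\infty}^2\ge9$ otherwise.

For the second statement, apply Lemma 3 to every pair $(A,B)$ of Lemma 4, with $\Delta=3r$ and a rational $h\in[2r,3r]$ of $O(\log N)$ bits. If there is an orthogonal pair, some resulting instance satisfies $M\,\mathrm{WoW}^2\le(1+38/k)r^2$. Otherwise, every instance satisfies $M\,\mathrm{WoW}^2\ge3(1-2/k)r^2$.

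Choose $k$ large in terms of $\varepsilon$. An estimate within a factor $3-\varepsilon$, respectively $\sqrt3-\varepsilon$, then distinguishes the two cases. After clearing denominators, there are $N^{o(1)}$ instances, each with $M=O(N)$, $b=O(\log N)$ and $n,d,D=N^{o(1)}$. In the first case $D=O(\log N)$.

Run the assumed algorithm $O(\log N)$ times on each instance and take medians. We may assume $\delta<1$. This solves Orthogonal Vectors in time $N^{2-\delta+o(1)}$ for every $C$, which contradicts SETH. ∎
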